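\documentclass[12pt,draftclsnofoot,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\bc}{\bm{c}}
\newcommand{\br}{\bm{r}}
\newcommand{\bsigma}{\bm{\sigma}}
\newcommand{\bgamma}{\bm{\gamma}}
\newcommand{\blambda}{\bm{\lambda}}
\newcommand{\bLambda}{\bm{\Lambda}}
\newcommand{\bzero}{\bm{0}}
\newcommand{\sch}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{CSMA over Correlated Time-varying Channels:\\
Beating the Chromatic Bound Can Require\\
Doubly Exponential Backoff Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In channel-aware CSMA (A-CSMA), each link sets its backoff and release rates as
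fixed functions of its current channel capacity. Yun, Shin and Yi proved that
such algorithms achieve the fraction $1/\chi$ of the capacity region at any
backoff rate, where $\chi$ is the chromatic number of the interference graph.
To approach full capacity, their proof needs a backoff rate that exceeds the
channel speed by a factor doubly exponential in the number $n$ of links. We show
that both guarantees are close to the worst-case truth in their model, which
allows correlation between the channels of different links. First, for every
$k\ge2$ and $\alpha\in(1/k,1)$, we construct two-level channels on complete
$k$-partite graphs where the fraction $\alpha$ requires a factor
$\exp(\exp(\Omega(n)))$, whatever functions the links use. Some links in these
examples have exponentially small mean capacity, and we show that this is
unavoidable. Second, for fixed $\alpha<1$, a factor $\exp(\exp(O(nm)))$ suffices
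for every graph and every $m$-level channel, so the lower bound is tight up to
the constant in the top exponent. Third, if the number of levels is
unrestricted, then for every graph and every finite factor the worst-case
fraction is exactly the inverse of the fractional chromatic number.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

Links that run carrier sense multiple access (CSMA) exchange no messages, and
yet, with suitable parameters, they support every arrival rate strictly inside
the capacity region \cite{JW,JSSW}. Over static channels the speed of the
protocol does not affect its throughput, because only ratios of rates enter the
stationary distribution. Over time-varying channels it does, because a good
schedule has to be found before the channel changes.

Yun, Shin and Yi \cite{YSY} studied this effect for channel-aware CSMA (A-CSMA),
in which the rates of a link are functions of its own channel capacity. Consider
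$n$ links with interference graph $G$, and a Markov channel with $m$ levels,
speed $\psi$ and smallest mean capacity $\bar c$. They proved that an arbitrarily
small backoff rate achieves the fraction $\max\{\bar c,1/\chi(G)\}$ of the
capacity region. Their proof of optimality achieves the fraction $1-\eps$ at the
backoff rate
\begin{equation}\label{eq:old}
\psi\cdot\frac{1+\eps}{\eps}\cdot m^{2^nm^n(n+1)}\cdot
\exp\left(\frac{4n^2\log|\cI(G)|}{\eps^4\bar c^{\,2}}\right),
\end{equation}
where $\cI(G)$ is the set of feasible schedules.

The doubly exponential factor in \eqref{eq:old} comes from counting spanning
trees of a Markov chain, and it looks like an artifact of the proof. One would
expect a singly exponential rate to suffice, and a much smaller rate to improve
on $1/\chi(G)$ for all channels. This paper shows that both expectations fail.

\subsection{Our Contribution}

Let $B_\alpha$ be the ratio of backoff rate to channel speed that A-CSMA needs
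to achieve the fraction $\alpha$ of the capacity region. The functions used by
the links do not change over time. They are otherwise arbitrary, and may be
designed with full knowledge of the graph, the channel statistics and the
arrival rates.

\smallskip
\noindent{\bf\em C1 -- Necessary backoff rate.}
For every $k\ge2$ and $\alpha\in(1/k,1]$, there are correlated two-level channels
on complete $k$-partite graphs with $B_\alpha\ge\exp(\exp(\Omega(n)))$. On one
fixed complete $k$-partite graph, there are correlated $m$-level channels with
$B_\alpha\ge\exp(\exp(m^{\Omega(1)}))$ (see Theorem~\ref{thm:lower}). Thus on
bipartite graphs 50\%-throughput is available at any backoff rate, while
51\%-throughput can require a doubly exponential one.

\smallskip
\noindent{\bf\em C2 -- Sufficient backoff rate.}
For fixed $\alpha<1$, every graph and channel satisfy
$B_\alpha\le\exp(\exp(O(nm)))$. Unlike \eqref{eq:old}, this bound does not
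depend on the channel statistics, and it matches {\bf\em C1} for $m=2$. We also
prove $B_\alpha\le\exp(O(n^2/\bar c))$ (see Theorem~\ref{thm:upper}). Hence
growth that is doubly exponential in $n$ can occur only if some link has
exponentially small mean capacity.

\smallskip
\noindent{\bf\em C3 -- Exact guarantee under a limited backoff rate.}
For every graph $G$ and every finite limit on the ratio, the largest fraction
that A-CSMA guarantees over all channels, with any number of levels, is exactly
$1/\chi_f(G)$. Here $\chi_f$ is the fractional chromatic number (see
Theorem~\ref{thm:frac}).

\smallskip
The idea behind {\bf\em C1} is as follows. Give a link with backoff rate $f$ and
release rate $g$ the weight $\log(1+f/g)$. On a complete multipartite graph,
the side of largest total weight tends to hold the medium. We arrange the links
in rows, each of which has a good channel more rarely than the one before. A
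link can exploit its rare good periods only if its change of weight is
comparable to the fluctuations caused by the earlier rows. So the weights must
double after every constant number of rows. On the other hand, a link whose
weight is much larger than the logarithm of the backoff rate does not release
the medium in time. The main difficulty is to prove these statements for a
non-reversible process with arbitrary rates, for an algorithm that is only
required to beat $1/k$ slightly.

\subsection{Related Work}

The closest work is \cite{YSY} and its precursor \cite{YSY12}. The latter treats
independent on-off channels. It shows that one particular rule, which releases
the medium as soon as the channel is off, has vanishing throughput when the
channel is much faster than the backoff. It also gives guarantees for
channel-unaware CSMA, with a sharper formula on perfect graphs. Li and Eryilmaz
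\cite{LE} give a fast CSMA algorithm for fading channels on complete graphs. We
know of no earlier lower bound that covers all adaptation functions when the
backoff is much faster than the channel.

For static channels, slow mixing and long delays on complete multipartite graphs
are established in \cite{ZBL,BBL}. At a fixed load those bounds are singly
exponential in $n$, and they do not limit throughput. Shah, Tse and Tsitsiklis
\cite{STT} prove hardness of low-delay scheduling under complexity assumptions.
Our bounds are unconditional, and hold on graphs where a maximum weight schedule
is trivial to compute.

Several ingredients are borrowed. A threshold gate that must follow its last
nonzero input is known to need exponentially large weights \cite{Beigel}, and
our rows imitate that example. Large weights in maximum entropy distributions
are studied in \cite{SV}. The likelihood maximization used for {\bf\em C2} comes
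from \cite{JW,JSSW,YSY}; what we add is a bound on its solution that is uniform
over channels. The achievability half of {\bf\em C3} is the argument of
\cite{YSY} with $\chi_f$ in place of $\chi$. Lemma~\ref{lem:hide} is a form of
the local repetition lemma of Feige, Koren and Tennenholtz \cite{FKT}; see also
\cite{APP}.

\section{Model and Preliminaries}

\subsection{Network Model}

We use the model of \cite{YSY}. The $n$ links are the vertices of an
interference graph $G$. A schedule $\bsigma\in\cI(G)\subset\{0,1\}^n$ is the
indicator vector of an independent set. The channel $\bc(t)=[c_i(t)]$ is an
irreducible continuous-time Markov process on $\sch^n$, where
$\sch=\{h_1,\dots,h_m\}$, $m\ge2$ and $0<h_1<\dots<h_m=1$. We write $\bgamma$
for its transition rates and $\pi$ for its stationary distribution. Its
\emph{speed} $\psi$ is the largest total rate out of a state, and
$\bar c=\min_i\E_\pi[c_i]$. Link $i$ can serve work at rate $c_i(t)\sigma_i(t)$,
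and receives work from a stationary ergodic process of rate $\lambda_i$.
Logarithms are natural unless a base is shown.

\subsection{Channel-aware CSMA, Rate Region and Metric}

An A-CSMA algorithm is given by functions $f_i,g_i:\sch\to(0,\infty)$. An idle
link $i$ with no active neighbor becomes active at the \emph{backoff rate}
$f_i(c_i(t))$. An active link becomes idle at the \emph{release rate}
$g_i(c_i(t))$. The process $(\bsigma(t),\bc(t))$ is irreducible, and the
\emph{service rate} of link $i$ is the stationary mean $d_i=\E[c_i\sigma_i]$.
The algorithm is \emph{rate-stable} if the long-run departure rate of each link
$i$ is almost surely $\lambda_i$. For this it is necessary that
$d_i\ge\lambda_i$ for all $i$, and sufficient that $d_i>\lambda_i$ for all $i$
\cite[Section~II]{YSY}.

A \emph{policy} is a conditional distribution $\beta(\bsigma|\bc)$ on $\cI(G)$.
The strict capacity region $\bLambda^o$ consists of the $\blambda\ge\bzero$ for
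which some policy has $\lambda_i<\E_\beta[c_i\sigma_i]$ for all $i$, where
$\bc\sim\pi$.

\begin{definition}
$B_\alpha(G,\bgamma)$ is the infimum of the numbers $B>0$ such that, for every
$\blambda\in\alpha\bLambda^o$, some A-CSMA algorithm with
$\max_{i,h}f_i(h)\le B\psi$ is rate-stable.
\end{definition}

The release rates are not restricted. Recall that $1/\chi_f(G)$ is the largest
$t$ such that some random independent set contains each vertex with probability
at least $t$, and that $\chi_f\le\chi$.

\subsection{Two Known Tools}

\begin{lemma}[Erd\H{o}s \cite{Erdos}]\label{lem:LO}
Let $\xi_1,\dots,\xi_t$ be independent fair bits, and let
$|a_1|,\dots,|a_t|\ge v>0$. Then $\sum_ia_i\xi_i$ lies in any given half-open
interval of length $v$ with probability at most $t^{-1/2}$.
\end{lemma}

The second tool hides one large number among smaller ones. Choose $\ell$
uniformly from $[L]=\{1,\dots,L\}$ and $u$ uniformly from $\{0,1\}^{\ell-1}$.
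Given $u$, choose $x_1,\dots,x_N\in\{0,1\}^L$ independently and uniformly among
the strings with prefix $u0$. Call the resulting distribution $\PP_0$. For
$j\in[N]$, define $\PP_j$ in the same way, except that $x_j$ has prefix $u1$.

\begin{lemma}\label{lem:hide}
Suppose $F(x_1,\dots,x_N)\in[0,1]$ depends on $x_j$ only through a function
$T(x_j)$ with at most $q$ values. Then
$|\E_jF-\E_0F|\le\sqrt{2(\log q)/L}$.
\end{lemma}
\begin{IEEEproof}
For uniform $X\in\{0,1\}^L$, the chain rule for mutual information gives
$\sum_\ell I(T(X);X_\ell\,|\,X_1,\dots,X_{\ell-1})\le\log q$. Let $\Delta(u)$ be
the total variation distance between the distributions of $T(X)$ given the
prefixes $u0$ and $u1$. Each is at distance $\Delta(u)/2$ from their average, so
by Pinsker's inequality the information given $u$ is at least $\Delta(u)^2/2$.
Hence $\E[\Delta^2]\le2(\log q)/L$. Given $u$, the strings are independent, so
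$|\E_jF-\E_0F|\le\E[\Delta]$.
\end{IEEEproof}

For $\theta\in(0,1)$, we read a string $x$ as a binary integer and assign it the
level $h(x)=\theta^{2^L-1-x}$. Then, under $\PP_j$,
\begin{equation}\label{eq:top}
h(x_{j'})\le\theta\,h(x_j)\qquad\mbox{for all }j'\ne j.
\end{equation}

\section{Necessary Backoff Rate of A-CSMA}

Let $G_{k,J}$ be the complete $k$-partite graph on the $n=kJ$ links
$(j,a)\in[J]\times[k]$, where two links interfere if their second coordinates
differ. We call $j$ the \emph{row} and $a$ the \emph{side} of the link. Each row
is a clique, and $\chi=\chi_f=k$. A side is \emph{busy} if one of its links is
active; at most one side is busy at a time.

\begin{theorem}[Necessity]\label{thm:lower}
For every $k\ge2$ and $\alpha\in(1/k,1]$ there is $\kappa>0$ such that the
following hold.
\begin{itemize}
\item[(a)] For all large $J$, there is a reversible channel with $m=2$ such that
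\[B_\alpha(G_{k,J},\bgamma)\ge\exp(\exp(\kappa n)).\]
Its levels and stationary probabilities are all at least $e^{-n/\kappa}$.
\item[(b)] There is a fixed $J$ such that, for all large $L$, some reversible
channel with $m=2^L+1$ levels satisfies
\[B_\alpha(G_{k,J},\bgamma)\ge\exp(\exp(m^\kappa)).\]
\end{itemize}
\end{theorem}

Section~\ref{sec:tests} describes the channels and states two key lemmas.
Section~\ref{sec:pflower} derives the theorem from them, and
Sections~\ref{sec:pftie} and~\ref{sec:pfrank} prove them. Throughout,
$\eps=(\alpha-1/k)/6$ and $\alpha'=1/k+5\eps<\alpha$.

\subsection{Test Channels and Key Lemmas}\label{sec:tests}

Fix a row $j$, a level $h>h_1$, and the levels of all links outside row $j$. For
each \emph{label} $y\in[k]$, consider the channel state in which $(j,y)$ has
level $h$ and the rest of row $j$ has level $h_1$. These $k$ states form a
\emph{block}, and the links of row $j$ are its \emph{probes}.

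Take a family of disjoint blocks and a positive distribution $\pi$ on $\sch^n$
that is constant on each of them. For $\eta\in(0,1]$, the channel $\bgamma_\eta$
makes two kinds of moves:
\begin{itemize}
\item at rate $\eta$, the state is redrawn from $\pi$;
\item at rate $1$, if the state lies in a block of the family, its label is
redrawn uniformly.
\end{itemize}
This channel is irreducible and reversible with respect to $\pi$, and
$\psi\le2$. Given an algorithm, the \emph{score} of a block is the stationary
probability, conditioned on the block, that the side named by the label is busy.

A \emph{test} consists of a probe row, a set of other rows called \emph{noise}
rows, and a \emph{high level} above $h_1$ for each of these rows. It produces a
random block. The probes use the high level of their row. Each noise link
independently takes the high level of its row or $h_1$, with equal
probabilities. All remaining links take $h_1$. We only consider tests whose
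blocks all belong to the family. An algorithm \emph{passes} a test if the mean
score is at least $1/k+3\eps$.

\begin{lemma}\label{lem:rank}
There is an integer $K=K(k,\eps)$ with the following property. Fix $J$, $\sch$,
the family of blocks, $\pi$ and $R\ge1$, and let $\eta$ be small enough. For
every A-CSMA algorithm with backoff rates at most $R$, one can assign a
\emph{rank} in $\mathbb Z\cup\{\infty\}$ to each pair of a link and a level above
$h_1$ so that:
\begin{itemize}
\item[(i)] at most $K\log\log(3nR)$ different ranks are used;
\item[(ii)] in every test that the algorithm passes, there is a probe such that
at most $K$ noise links on its side have equal or larger rank. Here each link is
ranked at its high level.
\end{itemize}
\end{lemma}

Lemma~\ref{lem:rank} rests on the analysis of a block that lasts forever. A
\emph{label chain} is a Markov process $(\bsigma,y)$ in which $y\in[k]$ is
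redrawn uniformly at rate $1$ and $\bsigma$ follows CSMA dynamics on $G_{k,J}$.
Each side $a$ has one probe, which uses one pair of rates $(f,g)$ when $y=a$ and
another when $y\ne a$. Every other link uses a single pair. A pair is either
positive in both entries, with \emph{weight} $\log(1+f/g)$, or equal to $(0,0)$,
with weight $0$. Links all of whose pairs are $(0,0)$ are kept idle, which makes
the chain irreducible. Its score is the stationary probability that side $y$ is
busy. Let $W_a$ be the total weight of the pairs used on side $a$ when $y\ne a$.
Let $v_a$ be the absolute difference between the two weights of the probe of
side $a$.

\begin{lemma}\label{lem:tie}
There is $C=C(k,\eps)\ge1$ such that every label chain with score at least
$1/k+\eps$ has two sides $a\ne b$ with
\[v_a\ge1/C\qquad\mbox{and}\qquad|W_a-W_b|\le Cv_a.\]
\end{lemma}

It is essential that $C$ depends neither on $J$ nor on the rates.

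\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:pflower}

In each part, let $B$ be the claimed bound, let $R=2B$, and take $\eta$ as small
as Lemma~\ref{lem:rank} requires. We exhibit $\blambda\in\alpha\bLambda^o$ and
suppose that an algorithm with backoff rates at most $B\psi\le R$ is
rate-stable. Let $q\le K\log\log(6nB)$ be the number of its ranks.

\smallskip
\noindent{\bf\em Proof of (a).}
Let $\theta=\eps/2$, and let $p_1,\dots,p_{J+1}$ be probabilities with
$p_j\propto\theta^j$. Set $h_1=p_{J+1}$ and $h_2=1$. For $j\in[J]$, test $j$ has
probe row $j$ and noise rows $1,\dots,j-1$. In each of its states, $j$ is the
last row containing a link at level $1$, so the blocks of all these tests are
disjoint. Let $\pi$ spread mass $p_j$ uniformly over the states of test $j$, and
mass $p_{J+1}$ uniformly over the remaining states. All levels and probabilities
are at least $2^{-n-1}\theta^J$, which exceeds $e^{-n/\kappa}$ for small
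$\kappa$.

The policy that serves the probe named by the label gives link $(j,a)$ the rate
$p_j/k$. Hence $\lambda_{(j,a)}=\alpha'p_j/k$ defines a vector in
$\alpha\bLambda^o$.

Let $\bar s_j$ be the mean score of test $j$. Row $j$ is a clique, and all its
links have level $h_1$ in the tests before $j$. Its total service rate therefore
satisfies
\[
\alpha'p_j\le\sum_ad_{(j,a)}\le h_1+p_j\bar s_j+\sum_{j'>j}p_{j'}
\le p_j(\bar s_j+3\theta).
\]
Thus every test is passed. Record for each row the side and the rank of the
probe given by Lemma~\ref{lem:rank}(ii). If $K+2$ rows had the same record, the
last of these probes would have $K+1$ noise links of its own rank on its side.
Hence
\[J\le k(K+1)q\le kK(K+1)\log\log(6nB).\]
For large $n$ we have $\log\log(6nB)\le2\kappa n=2\kappa kJ$. This is a
contradiction when $2\kappa k^2K(K+1)<1$.

\smallskip
\noindent{\bf\em Proof of (b).}
Let $J=\lceil2k(K+1)/\eps\rceil$ and $\theta=\eps/(2J)$. The levels are $h(x)$
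for $x\in\{0,1\}^L$, together with $h_1=\theta^{2^L}$. Draw $j\in[J]$ uniformly
and $(x_1,\dots,x_J)$ from $\PP_j$. Consider the test with probe row $j$, all
other rows as noise, and high levels $h(x_1),\dots,h(x_J)$. Draw a block from
this test and a uniform label, and let $P$ be the distribution of the resulting
channel state. By \eqref{eq:top}, the probe named by the label is the unique
link of largest capacity. So the state determines its block, and distinct blocks
are disjoint. Define
\begin{equation}\label{eq:pi}
\pi(\bc)=z\,\frac{P(\bc)+\theta m^{-n}}{\max_ic_i},
\end{equation}
where $z$ is the normalizing constant. This distribution is positive and
constant on blocks. Serving a link of largest capacity gives every link a rate
of at least $z/n$, so $\lambda_i=\alpha'z/n$ defines a vector in
$\alpha\bLambda^o$.

Let $\bar s_j$ be the mean score given $j$. By \eqref{eq:top} and \eqref{eq:pi},
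\[\alpha'z/J\le\sum_ad_{(j,a)}\le z(\bar s_j/J+2\theta).\]
Thus $\bar s_j\ge1/k+4\eps$, and the test is passed with $\PP_j$-probability at
least $\eps$.

Rank each link $(j',a)$ at the level $h(x_{j'})$. Call a link \emph{leading} if
at most $K$ other links on its side have equal or larger rank, and let $A_j$ be
the event that row $j$ contains a leading link. Lemma~\ref{lem:rank} gives
$\PP_j(A_j)\ge\eps$. Each side has at most $K+1$ leading links, so
$\sum_j\PP_0(A_j)\le k(K+1)$, and some $j$ has $\PP_0(A_j)\le\eps/2$. The event
$A_j$ depends on $x_j$ only through the $k$ ranks in row $j$. Hence
Lemma~\ref{lem:hide} gives $\eps/2\le\sqrt{2k(\log q)/L}$, that is,
$q\ge\exp(\eps^2L/(8k))$. But $q\le2Km^\kappa$ for large $L$. This is a
contradiction when $\kappa<\eps^2/(8k)$, and completes the proof of
Theorem~\ref{thm:lower}.

\subsection{Proof of Lemma~\ref{lem:tie}}\label{sec:pftie}

Let $\mu$ be the stationary distribution. Write $\mu_0(y)=\mu(\bzero,y)$, and let
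$\mu_{\min}$ and $\mu_{\max}$ be the extreme values of $\mu_0$. Let $\mu_a(y)$ be
the probability that side $a$ is busy and the label is $y$, and put
$\mu_a=\sum_y\mu_a(y)$. Since $\sum_a\mu_a\le1$, the hypothesis gives
\begin{equation}\label{eq:adv}
\sum_a\big(\mu_a(a)-\mu_a/k\big)\ge\eps.
\end{equation}
Let $\delta=\eps^2/(16k^4)$, call side $a$ \emph{heavy} if $\mu_a\ge\delta$, and
let $U$ be the sum of $v_a$ over the heavy sides.

\smallskip
\noindent{\bf Step 1: comparison with a single side.}
Let $P_a$ be the stationary distribution of the chain in which all sides other
than $a$ are removed. There the links other than the probe evolve independently,
and a link of weight $w$ is idle with probability $e^{-w}$. Let $w^0,w^1$ be the
weights of the probe. Given the path of the label, the probability $p$ that the
probe is idle obeys $\dot p=g-(f+g)p$, which preserves the interval between
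$e^{-w^0}$ and $e^{-w^1}$. So its stationary idle probability given $y$ lies in
that interval. Hence, for all $y,y'$,
\begin{equation}\label{eq:free}
e^{-W_a-v_a}\le kP_a(\bzero,y)\le e^{-W_a+v_a},\qquad
P_a(\bzero,y)\le e^{v_a}P_a(\bzero,y').
\end{equation}

At a state where side $a$ is busy, $\mu$ and $P_a$ satisfy the same balance
equation, because all other sides are blocked. The ratio $\mu/P_a$ at such a
state is therefore a weighted average of its values at the states with a
transition into it. By irreducibility, the maximum and the minimum of $\mu/P_a$
over the support of $P_a$ are attained at states with $\bsigma=\bzero$. We sum
over the schedules of side $a$ at a fixed label, which has $P_a$-probability
$1/k$, and obtain from \eqref{eq:free} that
\begin{equation}\label{eq:max}
\mu_{\min}e^{W_a-v_a}\le\mu_0(y)+\mu_a(y)\le\mu_{\max}e^{W_a+v_a}.
\end{equation}

\smallskip
\noindent{\bf Step 2: a bound on $\mu_{\max}/\mu_{\min}$.}
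For $y\ne y'$, let $T_a(y,y')$ be the rate at which the chain in state
$(\bzero,y)$ starts a busy period of side $a$ that ends at label $y'$. This rate
is unchanged when the other sides are removed. Observe each chain only while
$\bsigma=\bzero$. Then $\mu_0$ is invariant for the rates
$1/k+\sum_aT_a(y,y')$, and $P_a(\bzero,\cdot)$ is invariant for the rates
$1/k+T_a(y,y')$. For a proper nonempty set $S$ of labels, let $\Phi$ be the flow
of $\mu_0$ from $S$ to $S^c$ under the first rates. It equals the flow from $S^c$
to $S$.

We claim that $\Phi\ge\eps/k^2$. Consider the set of states with side $a$ busy
and label $a$. Redraws of the label carry the net flow $\mu_a(a)-\mu_a/k$ out of
this set. That flow equals the stationary rate of busy periods of side $a$ that
start at label $a$, minus the rate of those that end at label $a$. Hence
\[\sum_{y'\ne a}\mu_0(a)T_a(a,y')\ge\mu_a(a)-\mu_a/k.\]
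By \eqref{eq:adv}, the right side is at least $\eps/k$ for some $a$. Side $a$
treats all labels other than $a$ alike, so the terms on the left are equal, and
each is at least $\eps/k^2$. The cut $(S,S^c)$ separates $a$ from some $y'$,
which proves the claim.

A busy period that changes the label contains a redraw, and redraws occur while
side $a$ is busy at rate $\mu_a$. So the sides that are not heavy contribute at
most $k\delta$ to the flow across the cut in either direction.

Let $T_a^+$ and $T_a^-$ be the sums of $T_a$ over $S\times S^c$ and
$S^c\times S$, and let $t=|S||S^c|/k$. The invariance of $P_a(\bzero,\cdot)$ and
\eqref{eq:free} give $t+T_a^+\ge e^{-v_a}(t+T_a^-)$. Applying this to one heavy
side at a time yields
\[
t+\sum_{a\ \rm heavy}T_a^+\ \ge\ e^{-U}\Big(t+\sum_{a\ \rm heavy}T_a^-\Big).
\]
Now sort the labels by decreasing $\mu_0$, and let $S$ be an initial segment. Put
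$\rho=\min_S\mu_0/\max_{S^c}\mu_0$. Then
\[
\Phi\ \ge\ \min_S\mu_0\cdot\Big(t+\sum_{a\ \rm heavy}T_a^+\Big)
\ \ge\ \rho\,e^{-U}(\Phi-k\delta).
\]
Since $k\delta/\Phi\le k^3\delta/\eps=\eps/(16k)$, we get
$\log\rho\le U+\eps/(8k)$. Summing over the $k-1$ initial segments gives
\begin{equation}\label{eq:D}
D:=\log\frac{\mu_{\max}}{\mu_{\min}}+2U\ \le\ 2kU+\frac\eps8.
\end{equation}

\smallskip
\noindent{\bf Step 3: conclusion.}
For a heavy side $a$, \eqref{eq:max} shows that the $k$ numbers
$\mu_0(y)+\mu_a(y)$ are within a factor $e^D$ of one another. They are at most
$1/k$, so they differ by at most $D/k$. The same holds for the numbers
$\mu_0(y)$. Hence $\mu_a(a)-\mu_a/k\le2D/k$. By \eqref{eq:adv} and \eqref{eq:D},
\[\eps\le2D+k\delta\le4kU+\eps/2.\]
So there is a heavy side, and the heavy side $a$ with the largest $v_a$ has
$v_a\ge U/k\ge\eps/(8k^2)$.

There is a second heavy side $b$, since otherwise the score would be at most
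$1/k+k\delta$. For both $a$ and $b$, the middle term of \eqref{eq:max} summed
over $y$ lies in $[\delta,1]$. Therefore
\[
|W_a-W_b|\le D+\log(1/\delta)\le2k^2v_a+1+\log(1/\delta).
\]
Together with $v_a\ge\eps/(8k^2)$, this completes the proof of
Lemma~\ref{lem:tie}.

\subsection{Proof of Lemma~\ref{lem:rank}}\label{sec:pfrank}

The algorithm may depend on $\eta$, so some of its rates may be as slow as the
changes of block. To deal with this, take any sequence $\eta\to0$ and, for each
term, an algorithm with backoff rates at most $R$. It suffices to construct the
ranks for all late terms of a subsequence. Choose the subsequence so that, for
each $(i,h)$, the sum $f_i(h)+g_i(h)$ either tends to $0$ or stays above a
constant $\tau>0$. In the first case call the pair of rates \emph{frozen} and set
$w_i(h)=0$. In the second case set $w_i(h)=\log(1+f_i(h)/g_i(h))$.

Let $M=\log(2nR/\eps)$. The rank of $(i,h)$ is $\infty$ if $w_i(h)$ or $w_i(h_1)$
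exceeds $M$. Otherwise it is
\[\max\big\{-1,\ \lfloor\log_2(C\,|w_i(h)-w_i(h_1)|)\rfloor\big\}.\]
There are at most $\log_2(CM)+3$ ranks, which gives (i) for $K$ large in terms of
$k$ and $\eps$.

For (ii), fix a passed test. Call a block \emph{good} if its score is at least
$1/k+2\eps$. The test produces a good block with probability at least $\eps$.

\smallskip
\noindent{\bf Step 1: weights in a good block are at most $M$.}
Let $\mu$ be the stationary distribution of $(\bsigma,y)$ conditioned on a good
block. Let $\cL$ be the generator of the schedule moves and label redraws in that
block. The balance equations read $\mu\cL=\eta(\mu-\nu)$, where $\nu$ is the
product of the unconditional stationary distribution of $\bsigma$ and a uniform
label. So the net $\cL$-flow into any set is at most $\eta$ in absolute value.

Write $p=\mu(\bsigma=\bzero)$, and consider the set of states in which side $y$
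is busy. Label redraws carry a net flow of at least $2\eps$ out of it, and
schedule moves carry at most $nRp$ into it. Hence $p\ge\eps/(nR)$ once
$\eta\le\eps$. Next consider the set $\{\sigma_i=1\}$, where $i$ is not a probe
and has rates $(f,g)$ in the block. We get $fp-g(1-p)\le\eta$, and so
\[(f+g)\,\frac{\eps}{nR}\le g+\eta.\]
If the pair is not frozen and $\eta\le\tau\eps/(2nR)$, this gives
$(f+g)/g\le e^M$. Thus in a good block every link other than the probes has
weight at most $M$ at its current level.

A noise link of rank $\infty$ violates this condition with probability at least
$1/2$, independently of the others. So the test has at most $\log_2(1/\eps)$
such links. If some probe has rank $\infty$, then (ii) follows. Assume from now
on that no probe does, so that all weights used in a good block are at most $M$.

\smallskip
\noindent{\bf Step 2: passing to a label chain.}
In a good block, let $\cL'$ be $\cL$ with every frozen pair replaced by $(0,0)$.
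Then $\|\mu\cL'\|_1\to0$ along the subsequence. Let $s'$ be the score of the
label chain with these rates. Call a link \emph{immobile} if all its pairs in the
block are frozen, and run $\cL'$ for an integer time $t$.

If an immobile link is initially active, then its side stays busy. In that case
side $y$ is busy at time $t$ with probability at most $1/k+e^{-t}$. Otherwise the
process is the label chain. Every link that is not immobile has release rate at
least $\tau e^{-M}$ under some label. Consider the event that, in one unit of
time, the label spends at least $1/(2k)$ at each value and ends at $1$, no
backoff clock rings, and every active link releases. From any state its
probability is at least some $\zeta>0$ that does not depend on $\eta$, and it
leads to the state $(\bzero,1)$. So at time $t$ the label chain is within total
variation distance $(1-\zeta)^t$ of stationarity.

Since $\|\mu e^{t\cL'}-\mu\|_1\le t\|\mu\cL'\|_1$, we conclude that
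\[
1/k+2\eps\le\max\{1/k,s'\}+e^{-t}+(1-\zeta)^t+t\|\mu\cL'\|_1.
\]
Choose $t$ large and then $\eta$ small. As there are finitely many blocks, we get
$s'\ge1/k+\eps$ for every good block under consideration.

\smallskip
\noindent{\bf Step 3: anti-concentration.}
Apply Lemma~\ref{lem:tie} to each good block of the test. The numbers $v_a$ are
the same in all its blocks. So there is one pair $a\ne b$ with $v_a\ge1/C$ and
\[\Pr\big[\,|W_a-W_b|\le Cv_a\,\big]\ge\eps/k^2,\]
where the probability is over the levels of the noise links. The probe of side
$a$ has rank at least $0$. Suppose that $N$ noise links on side $a$ have a finite
rank that is equal or larger. Each contributes to $W_a$ one of two equally likely
values that differ by at least $v_a/2$. Condition on all other noise links. By
Lemma~\ref{lem:LO}, the probability above is at most $(4C+1)/\sqrt N$. Hence
$N\le(4C+1)^2k^4/\eps^2$. Adding the links of rank $\infty$ gives (ii). This
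completes the proof of Lemma~\ref{lem:rank}.

\section{Sufficient Backoff Rate of A-CSMA}

We now show that, for fixed $\alpha<1$, no channel is harder than doubly
exponential, however rare its states and however small its levels.

\begin{theorem}[Sufficiency]\label{thm:upper}
For every graph $G$, channel $\bgamma$ and $\eps\in(0,1)$,
\[
B_{1-\eps}(G,\bgamma)\le\frac{4n^2}{\eps}\,2^{nA},\qquad\mbox{where}\quad
A=\min\Big\{\Big(1+\frac2\eps\Big)^{nm},\ 1+\frac{2n}{\eps\bar c}\Big\}.
\]
\end{theorem}

Together with Theorem~\ref{thm:lower}(a) and the chromatic bound of \cite{YSY},
this gives a dichotomy.

\begin{corollary}
Fix $k\ge2$ and $\alpha\in(0,1)$. For $n$ divisible by $k$, let $B^*(n)$ be the
supremum of $B_\alpha$ over $k$-colorable graphs with $n$ links and two-level
channels. If $\alpha\le1/k$, then $B^*(n)=0$. If $\alpha>1/k$, then
$\log\log B^*(n)=\Theta(n)$.
\end{corollary}

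\subsection{Proof of Theorem~\ref{thm:upper}}

For $\br=[r_{i,h}]\in[0,\infty)^{nm}$, define the policy
\[
\pi^{\br}(\bsigma|\bc)=\frac1{Z_{\bc}(\br)}
\exp\Big(\sum_i\sigma_ir_{i,c_i}\Big),
\]
where $Z_{\bc}(\br)$ is the normalizing constant. We use two lemmas.

\begin{lemma}\label{lem:weights}
For every $\blambda\in(1-\eps)\bLambda^o$ there is $\br\ge\bzero$ such that
$Z_{\bc}(\br)\le2^{nA}$ for all $\bc$ and
\[
\E_{\pi^{\br}}[c_i\sigma_i]>\lambda_i+\frac{\eps}{2n}\E[c_i]
\qquad\mbox{for all }i.
\]
\end{lemma}

\begin{lemma}\label{lem:track}
Let $\br\ge\bzero$, $f_i(h)=R$ and $g_i(h)=Re^{-r_{i,h}}$. For every $\bc$, the
stationary distribution $\mu_{\bc}$ of the schedule given $\bc$ is within total
variation distance $2n\psi Z_{\bc}(\br)/R$ of $\pi^{\br}(\cdot|\bc)$.
\end{lemma}

Take $\br$ from Lemma~\ref{lem:weights} and $R=4n^22^{nA}\psi/\eps$. The distance
in Lemma~\ref{lem:track} is then at most $\eps/(2n)$. So $d_i>\lambda_i$ for all
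$i$, which proves the theorem.

\subsection{Proof of Lemma~\ref{lem:weights}}

Choose a policy $\beta_0$ with $\lambda_i<(1-\eps)\E_{\beta_0}[c_i\sigma_i]$ for
all $i$. Let $\beta$ follow $\beta_0$ with probability $1-\eps$, use the empty
schedule with probability $\eps/2$, and serve a single uniformly chosen link
otherwise. Then $\E_\beta[c_i\sigma_i]>\lambda_i+\eps\,\E[c_i]/(2n)$. Define
\[
F_{\bc}(\br)=-\sum_{\bsigma}\beta(\bsigma|\bc)\log\pi^{\br}(\bsigma|\bc),
\qquad F(\br)=\sum_{\bc}\pi(\bc)F_{\bc}(\br).
\]
The term of the empty schedule and the condition $\br\ge\bzero$ give
\begin{equation}\label{eq:F}
\frac\eps2\max_ir_{i,c_i}\le\frac\eps2\log Z_{\bc}(\br)\le F_{\bc}(\br)
\le\log Z_{\bc}(\br)\le n\log2+\sum_ir_{i,c_i}.
\end{equation}
Since $\pi$ is positive, $F$ attains its minimum over $\br\ge\bzero$. At a
minimizer,
\[
0\le\frac{\partial F}{\partial r_{i,h}}
=\Pr\nolimits_{\pi^{\br}}[c_i=h,\sigma_i=1]-\Pr\nolimits_\beta[c_i=h,\sigma_i=1],
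\]
and hence $\E_{\pi^{\br}}[c_i\sigma_i]\ge\E_\beta[c_i\sigma_i]$.

To bound the minimizer, sort its coordinates as $r_{(1)}\le\dots\le r_{(nm)}$,
and put $S_j=n\log2+r_{(1)}+\dots+r_{(j)}$. Fix $j$, and replace the coordinates
$(j),\dots,(nm)$ by zero. This leaves $F_{\bc}$ unchanged unless $(i,c_i)$ is one
of these coordinates for some $i$. For every such $\bc$, \eqref{eq:F} shows that
$F_{\bc}$ is at least $\eps r_{(j)}/2$ before the change and at most $S_{j-1}$
after it. These states have positive probability, so minimality forces
$r_{(j)}\le2S_{j-1}/\eps$. By induction,
\[\log Z_{\bc}(\br)\le S_{nm}\le(n\log2)(1+2/\eps)^{nm}.\]

For the second term in $A$, minimize $F$ instead over $r_{i,h}=\rho_ih$ with
$\rho_i\ge0$, which is the exponential rule of \cite{YSY}. The condition
$\partial F/\partial\rho_i\ge0$ again gives
$\E_{\pi^{\br}}[c_i\sigma_i]\ge\E_\beta[c_i\sigma_i]$. By \eqref{eq:F},
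$\eps\rho_i\bar c/2\le F(\br)\le F(\bzero)\le n\log2$. Hence
$\log Z_{\bc}(\br)\le(n\log2)(1+2n/(\eps\bar c))$. This completes the proof of
Lemma~\ref{lem:weights}.

\subsection{Proof of Lemma~\ref{lem:track}}

Let $\cL$ be the generator of the schedule when the channel is held at $\bc$. Its
stationary distribution is $\varpi=\pi^{\br}(\cdot|\bc)$. Write
$Z=Z_{\bc}(\br)$. The balance equations give
$\mu_{\bc}\cL=\psi_{\bc}(\mu_{\bc}-\nu)$, where $\psi_{\bc}\le\psi$ is the exit
rate of $\bc$ and $\nu$ is the distribution of the schedule on entering $\bc$. So
$\|\mu_{\bc}\cL\|_1\le2\psi$.

Let $\bsigma'$ be $\bsigma$ with one active link removed. Under $\cL$, the
transition $\bsigma'\to\bsigma$ occurs at the long-run rate
$\varpi(\bsigma')R\ge R/Z$. Between two occurrences the chain travels from
$\bsigma$ to $\bsigma'$, so this takes expected time at most $Z/R$. Hence the
hitting time $T$ of $\bzero$ has mean at most $nZ/R$ from any state.

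For a set $Y$ of schedules, let
$u(\bsigma)=\E_{\bsigma}\int_0^T(\mathbf 1_Y(\bsigma(t))-\varpi(Y))\,dt$. Then
$-\cL u=\mathbf 1_Y-\varpi(Y)$ away from $\bzero$. The identity also holds at
$\bzero$, since both sides have $\varpi$-mean zero. Therefore
$|\mu_{\bc}(Y)-\varpi(Y)|=|\mu_{\bc}\cL u|\le2\psi nZ/R$. This completes the
proof of Lemma~\ref{lem:track}.

\section{Worst-case Rate Region of A-CSMA with Limited Backoff Rate}

The first bound in Theorem~\ref{thm:upper} is uniform over channels with a given
number of levels. Without that restriction, a fast backoff does not improve the
worst-case guarantee on any graph.

\begin{theorem}\label{thm:frac}
Let $G$ be any graph.
\begin{itemize}
\item[(a)] If $0<\alpha\le1/\chi_f(G)$, then $B_\alpha(G,\bgamma)=0$ for every
channel.
\item[(b)] If $1/\chi_f(G)<\alpha\le1$, there is $\kappa=\kappa(G,\alpha)>0$ such
that, for all large $L$, some channel with $m=2^L$ levels has
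$B_\alpha(G,\bgamma)\ge\exp(m^\kappa)$. The state of this channel is simply
redrawn from its stationary distribution at rate $1$.
\end{itemize}
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:frac}}

\noindent{\bf\em Proof of (a).}
If $\blambda\in\alpha\bLambda^o$, there is $t<1/\chi_f(G)$ with
$\lambda_i<t\,\E[c_i]$ for all $i$. The vector $(t,\dots,t)$ lies in the interior
of the convex hull of $\cI(G)$. For every such vector there are constant rates
under which each link is active with at least the prescribed stationary
probability \cite{JW,JSSW}. The schedule is then independent of the channel, so
$d_i\ge t\,\E[c_i]>\lambda_i$. Multiplying all these rates by an arbitrarily
small constant does not change $d_i$.

\smallskip
\noindent{\bf\em Proof of (b).}
Choose $\alpha'\in(1/\chi_f(G),\alpha)$ and $\theta>0$ with
$\alpha'-(2n+4)\theta>1/\chi_f(G)$. Let $\kappa=\theta^2/4$ and
$B=\exp(m^\kappa)$. Draw a link $i$ uniformly and $(x_1,\dots,x_n)$ from $\PP_i$,
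and let $P$ be the distribution of $\bc=(h(x_1),\dots,h(x_n))$. Define $\pi$ by
\eqref{eq:pi}, and redraw the channel from $\pi$ at rate $1$, so that $\psi\le1$.
As before, $\lambda_i=\alpha'z/n$ defines a vector in $\alpha\bLambda^o$.

Suppose that an algorithm with backoff rates at most $B$ is rate-stable. Let
$\phi_i(x_1,\dots,x_n)$ be the stationary probability that link $i$ is active,
given the channel state. By \eqref{eq:top} and \eqref{eq:pi},
$d_i\le z(\E_i[\phi_i]/n+2\theta)$. Hence
\begin{equation}\label{eq:need}
\E_i[\phi_i]\ge\alpha'-2n\theta.
\end{equation}

We claim that the values of $x_i$ can be divided into $q=O((\log B)^2)$ classes
so that changing $x_i$ within a class changes $\phi_i$ by at most $3\theta$. The
implied constant depends only on $n$ and $\theta$. Let $\nu$ be the unconditional
stationary distribution of the schedule. By the balance equations, the schedule
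given $\bc$ has the stationary distribution of the chain that uses the CSMA rates
of $\bc$ and restarts from $\nu$ at rate $1$. Changing $x_i$ affects only the
rates $(f,g)$ of link $i$ in this chain. Put $\Gamma=(B+1)/\theta$.

The values with $g\ge\Gamma$ form one class. For them, flow balance gives
$g\phi_i\le f+1$, so $\phi_i\le\theta$. For the other values, replace $f$ and $g$
by $\max\{f,\theta\}$ and $\max\{g,\theta\}$. Extra transitions then occur at
rate at most $\theta$, so coupling from the last restart shows that $\phi_i$
changes by at most $\theta$. The new rates lie in $[\theta,\Gamma]$. Classify
them by the cell that contains their two logarithms in a square grid of width
$\theta2^{-n-1}$. By the Markov chain tree theorem \cite{AT}, the stationary
probability of a state is proportional to the sum, over spanning trees directed
toward it, of the product of the rates on the tree. Each tree has fewer than
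$2^n$ edges. So within a cell each stationary probability changes by a factor of
at most $e^\theta$, and $\phi_i$ changes by at most $\theta$. This proves the
claim.

Apply Lemma~\ref{lem:hide} to the maximum of $\phi_i$ over the class of $x_i$.
For large $L$ we have $2(\log q)/L\le4\kappa\log2+o(1)\le\theta^2$. Therefore
$\E_i[\phi_i]\le\E_0[\phi_i]+4\theta$, and \eqref{eq:need} gives
$\E_0[\phi_i]>1/\chi_f(G)$ for every $i$. But the numbers $\E_0[\phi_i]$ are the
marginals of a single random independent set. This contradicts the definition of
$\chi_f$ and completes the proof of Theorem~\ref{thm:frac}.

\section{Conclusion}

For two-level channels on $k$-colorable graphs, the worst-case backoff rate that
A-CSMA needs jumps from arbitrarily small to $\exp(\exp(\Theta(n)))$ times the
channel speed as the target fraction passes $1/k$. With no bound on the number of
levels, no finite ratio guarantees more than $1/\chi_f(G)$ on any graph. Our
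lower bounds use channels that are correlated across links and very uneven, and
the doubly exponential ones also use dense graphs and a very slow channel
component. They concern adaptation functions that are fixed in time. We have not
determined the necessary backoff rate for independent channels, for graphs of
bounded degree with a bounded number of levels, or for algorithms that also react
to queue lengths.

\end{document}
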